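# Constraint Acquisition with Queries of Bounded Size: A Classification of All Finite Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

MULTIACQ learns constraint networks from much shorter queries than QUACQ, which raises the question of how the size of the queries affects their number. We answer it for queries of bounded size and every finite language over a finite domain, when the bias contains all the constraints of the language. A language of arity $r$ has a computable integer exponent $j$ such that learning a network on $n$ variables, with queries on at most $s$ variables, takes $\Theta(n^r/s^j)$ queries in the worst case. The lower bound holds for all $n$ and $s$. The upper bound requires $n$ to be large in terms of $s$, and we show that such a condition is necessary. It follows that, even with queries of unrestricted size, the total number of values read by the user can be made $o(n^r)$ if and only if $j\ge 2$.

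## 1 Introduction

In constraint acquisition, a learner builds a constraint network by questioning a user who can recognize solutions but cannot write a model. QUACQ asks the user to classify partial assignments and extracts one constraint from each negative example [Bessiere *et al.*, 2013]. MULTIACQ extracts all the minimal scopes of the example [Arcangioli *et al.*, 2016]. Its authors compare the two systems on the number of queries, their size, and the waiting time between them. On Sudoku, the average size falls from 36 variables to 3.5. They also observe that short queries have a price, since many positive answers are needed to empty the bias.

Theoretical work has concentrated on the number of queries. With no limit on their size, this number is at least the *non-redundancy* of the language, and at most its *chain length* times $O(\log n)$. This gives a dichotomy for binary languages [Bessiere *et al.*, 2020]. Carbonnel [2022] characterized the languages of arity $r$ whose non-redundancy is $\Theta(n^r)$. No general classification is known, and non-redundancy can have any rational exponent at least 1 [Brakensiek *et al.*, 2025]. Limits on query size have been studied in group testing [Gandikota *et al.*, 2019] and for learning partitions [Black *et al.*, 2025]. To our knowledge, they have not been analyzed for general constraint languages.

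A query on $s$ variables contains about $s^r$ scopes, so one might hope to divide the number of queries by $s^r$. However, a query is informative only if it satisfies the constraints already learned, and these may prevent it from testing many candidates at once.

In this paper, we show that for every finite language the factor that can be gained is $\Theta(s^j)$, for an integer $j$ between $0$ and $r$, once $n$ is large enough in terms of $s$. The integer is given by a finite test on the relations. It also decides whether long queries can reduce the total amount that the user reads. A greedy learner attains the bound and can be run with a waiting time independent of $n$. The threshold on $n$ comes from Ramsey's theorem and is very large, so we also give results that avoid it. The same learner is optimal within a factor $O(\log s)$ for every finite language when $s$ is at most a small power of $n$. For languages of non-empty binary relations, and for linear equations, we determine the trade-off for all $n$ and $s$ up to a logarithmic factor.

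## 2 Background

Let $X$ be a set of $n$ variables with a common finite domain $D$ of size $d$. A *language* $\Gamma$ is a non-empty finite set of relations over $D$. We discard relations that contain every tuple, since they reject nothing. The *arity* $r$ of $\Gamma$ is the largest arity of its relations. A *constraint* $R(y)$ applies $R\in\Gamma$ to a tuple $y$ of distinct variables, its *scope*. The *bias* is the set of all such constraints, and a *network* is a subset of the bias.

An assignment $e$ gives values to some of the variables, and its *size* is their number. Its restriction to $Y$ is $e_Y$. The constraint $R(y)$ *rejects* $e$ if $e$ assigns all of $y$ and $e(y)\notin R$. We write $\kappa_B(e)$ for the set of constraints of $B$ that reject $e$. A network $C$ *accepts* $e$ if $\kappa_C(e)=\varnothing$, and its *solutions* are the complete assignments it accepts. It *implies* a constraint if that constraint rejects none of its solutions.

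The user has a target network $C_T$. The query $ASK(e)$, for non-empty $e$, returns *yes* if and only if $C_T$ accepts $e$. A *minimal scope* of a negative example $e$ is an inclusion-minimal set $Y$ with $ASK(e_Y)=no$. A *learner* is a deterministic algorithm that, for every target, outputs a network with the same solutions. For $n,s\ge r$ we study two quantities:

- $Q(n,s)$ is the least worst-case number of queries of a learner whose queries have size at most $s$.
- $W(n)$ is the least worst-case sum of the sizes of the queries, with no limit on any single query.

Constants in asymptotic notation depend only on $\Gamma$, never on $s$. We write $[m]=\{1,\dots,m\}$.

We use two classical tools. The first is the product Ramsey theorem [Graham *et al.*, 1990]: for all $r,c,m$ there is an $M$ such that every coloring of $\binom{[M]}{3}^r$ with $c$ colors is constant on $\binom{U_1}{3}\times\dots\times\binom{U_r}{3}$ for some sets $U_i\subseteq[M]$ of size $m$. The second is a form of a theorem of Erdős [1964].

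**Lemma 1.** *Let $E\subseteq X^r$ have $\delta n^r$ elements. For each coordinate, draw $M$ elements of $X$ independently and uniformly. With probability at least $\delta^{M^r}$, all $M^r$ resulting tuples lie in $E$. Hence, if $\delta^{M^r}>rM^2/n$, then $E$ contains a product of $r$ sets of size $M$.*

*Proof.* Let $\pi_i$ be the probability when the first $i$ coordinates have $M$ draws and the others have one, so $\pi_0=\delta$. Given the other coordinates, the draws in coordinate $i$ succeed independently. Jensen's inequality gives $\pi_i\ge\pi_{i-1}^M$. Finally, two draws for the same coordinate coincide with probability at most $rM^2/n$. □

## 3 Acquisition with Short Queries

In this section, we define the exponent of a language, describe the learner SHORTACQ, and prove the classification.

### 3.1 The exponent of a language

For $r$-tuples $t,h$ and $K\subseteq[r]$, let $\mathrm{mix}_K(t,h)$ be the tuple that agrees with $t$ on $K$ and with $h$ elsewhere.

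**Definition 1 (OR-dimension).** *The OR-dimension $k$ of $\Gamma$ is the largest size of a set $K\subseteq[r]$ for which there are an $r$-ary $R\in\Gamma$ and $t,h\in D^r$ such that $\mathrm{mix}_K(t,h)\notin R$ and $\mathrm{mix}_{K'}(t,h)\in R$ for all $K'\subsetneq K$.*

Taking a minimal $K$ shows that, for every $r$-ary $R\in\Gamma$, every $t\notin R$ and every $h\in D^r$,

$$\mathrm{mix}_K(t,h)\notin R\quad\text{for some } K \text{ with } |K|\le k. \tag{1}$$

We now describe the targets that turn out to be hardest. A *frame* is a triple $F=(\ell,t,h)$ of tuples in $D^r$. Arrange variables in a grid $[r]\times[m]$, where $(i,p)$ is the $p$-th variable of *row* $i$. For $z\in\mathbb R^r$, define the assignment

$$a_z(i,p)=\begin{cases}\ell_i&\text{if }p<z_i,\\ t_i&\text{if }p=z_i,\\ h_i&\text{if }p>z_i.\end{cases}$$

Let $N_F(m)$ be the network of all constraints on the grid that reject no $a_z$.

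A query tests many constraints at once by repeating values along rows. For $u\in D^r$, $J\subseteq[r]$ and $b\ge1$, let $u^{J,b}$ be the assignment that gives the value $u_i$ to $(i,1),\dots,(i,b)$ when $i\in J$, and to $(i,1)$ alone when $i\notin J$.

**Definition 2 (Exponent).** *The pair $(u,J)$ is* safe *for $F$ if $N_F(r)$ accepts $u^{J,r}$. For an $r$-ary $R\in\Gamma$ and a frame $F=(\ell,t,h)$ with $t\notin R$, let*

$$j(R,F)=\max\{\,|J| : (u,J)\text{ is safe for }F\text{ for some }u\notin R\,\}.$$

*The* exponent *$j$ of $\Gamma$ is $0$ if $k=r$. Otherwise it is the minimum of $j(R,F)$ over all such $R$ and $F$.*

Take $K$ as in (1) and $u=\mathrm{mix}_K(t,h)$. Then $u^{[r]\setminus K,\,r}$ is a restriction of $a_z$, where $z$ is $1$ on $K$ and $0$ elsewhere. So $(u,[r]\setminus K)$ is safe, the maximum exists, and

$$r-k\le j\le r. \tag{2}$$

There are $d^{3r}$ frames, and each has at most $(2r+1)^r$ distinct assignments $a_z$ on $[r]\times[r]$. Hence $j$ is computable, in polynomial time for fixed $r$.

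**Example 1.** Let $\Gamma$ consist of the Boolean relation $R$ defined by $x_3=x_1\wedge x_2$. Here $k=2$ (see Section 5.1), so $j\ge1$. Take $t=(1,1,0)$ and $\ell=h=(0,0,0)$. In every $a_z$, row 3 is zero and rows 1 and 2 each contain at most one 1. So $N_F(3)$ contains $v=x\wedge x'$ and $v=x\wedge v'$ whenever $v,v'$ are in row 3 and $x,x'$ are both in row 1 or both in row 2.

For a safe pair $(u,J)$, the first constraints give $u_3=u_i$ for each $i\in J\cap\{1,2\}$. The second give $u_3\le u_1$ and $u_3\le u_2$ if $3\in J$. Thus $|J|\ge2$ forces $u\in R$, and $j=1$.

### 3.2 Description of SHORTACQ

SHORTACQ (Algorithm 1) keeps a learned network $C_L$ and a set $B$ of undecided constraints. It asks the short query, accepted by $C_L$, that tests the most undecided constraints (line 3). This is a size-limited version of a known heuristic [Bessiere *et al.*, 2013; Tsouros and Stergiou, 2020]. After a negative answer, it examines one minimal scope exhaustively (lines 6–8). It then adds the implied constraints to $C_L$ (line 9), so that they cannot cause further negative answers.

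**Algorithm 1: SHORTACQ($s$)**

```
 1  C_L ← ∅ ;  B ← the bias
 2  while B ≠ ∅ do
 3  |  choose e of size ≤ s, accepted by C_L, maximizing |κ_B(e)|
 4  |  if ASK(e) = yes then B ← B \ κ_B(e)
 5  |  else
 6  |  |  Y ← a minimal scope of e
 7  |  |  foreach e' ∈ D^Y do if ASK(e') = yes then B ← B \ κ_B(e')
 8  |  |  move from B to C_L the constraints whose variables lie in Y
 9  |  |  move from B to C_L the constraints implied by C_L
10  return C_L
```

Line 6 uses binary search, as in QUACQ. Order the variables of $e$ and start with $Y=\varnothing$. Find the shortest prefix $P$ such that $e_{Y\cup P}$ is negative. If $P$ is empty, stop. Otherwise add its last variable to $Y$ and repeat. The prefixes get shorter, and every target constraint rejecting the current $e_{Y\cup P}$ contains all the variables added so far. So there are at most $r+1$ searches, and $|Y|\le r$.

We call an iteration a *positive* or *negative round* according to the answer at line 4. A negative round costs $O(\log 2s)$ queries.

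### 3.3 Analysis

We first prove correctness and bound the negative rounds. The bound adapts the argument of Carbonnel [2022] for non-redundancy.

**Lemma 2.** *SHORTACQ is a learner, and each round removes a constraint from $B$. At line 3, $C_L$ implies no constraint of $B$. Each negative round adds to $C_L$ a constraint that it did not imply. If $k<r$, there are $O(n^{r-2^{-r}})$ negative rounds.*

*Proof.* Initially no constraint is implied, and line 9 restores this property of $B$ whenever $C_L$ changes. Thus each $c\in B$ rejects a solution of $C_L$. Restricting that solution to the scope of $c$ shows that $\kappa_B(e)\neq\varnothing$ at line 3.

A constraint that rejects a positive example is not in $C_T$, so $C_T\subseteq C_L\cup B$ throughout. A constraint moved at line 8 accepts every positive assignment on $Y$, so $C_T$ implies it. Hence $C_T$ implies every constraint of $C_L$, and the two networks have the same solutions when $B=\varnothing$.

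In a negative round, some $c\in C_T$ rejects $e_Y$. Since $C_L$ accepts $e$, we have $c\in B$. So $c$ was not implied, and line 8 moves it to $C_L$. The negative rounds therefore give a sequence of constraints, none implied by its predecessors.

Suppose that the scopes of the $R$-constraints in this sequence, for an $r$-ary $R$, contain a product $\prod_i\{y_i,y'_i\}$ with $y_i\ne y_i'$. Rename the variables so that $R(y)$ is the last of these $2^r$ constraints. Some complete assignment $w$ violates it and satisfies the others. Then $t=w(y)$ and $h=w(y')$ show that $k=r$. So if $k<r$, Lemma 1 with $M=2$ bounds the number of $R$-constraints in the sequence by $(4r/n)^{2^{-r}}n^r$. There are only $O(n^{r-1})$ constraints of smaller arity. □

**Lemma 3.** *Let $F$ be a frame.*

*(a) If $(u,J)$ is safe, then $N_F(b)$ accepts $u^{J,b}$ for every $b\ge 1$.*

*(b) Suppose $N_F(m)$ accepts an assignment that gives the value $u_i$ to at least one variable of each row $i$, and to at least $r$ variables when $i\in J$. Then $(u,J)$ is safe.*

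*Proof.* Say that two scopes have the same *shape* if corresponding variables lie in the same rows and have the same relative order within each row. The set $\{a_z(y):z\in\mathbb R^r\}$ depends only on the shape of $y$. So membership of a constraint in $N_F(m)$ depends only on its relation and its shape.

A scope has at most $r$ variables. Hence a constraint rejecting $u^{J,b}$ has a copy of the same shape rejecting $u^{J,r}$, which proves (a). A constraint rejecting $u^{J,r}$ has a copy of the same shape rejecting the assignment in (b), which proves (b). □

The next lemma is the main step. It shows that, as long as many candidates remain, no network obstructs short queries more than the networks $N_F$ do. The idea of making functions regular by Ramsey's theorem is familiar from infinite-domain constraint satisfaction [Bodirsky and Pinsker, 2011]. Here we apply it to the solutions that witness non-implication.

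**Lemma 4.** *Assume $k<r$. For all $b\ge1$ and $\delta>0$, the following holds when $n$ is large enough. Let $C$ be a network, let $R\in\Gamma$ be $r$-ary, and let $E$ be a set of at least $\delta n^r$ scopes $y$ such that $C$ does not imply $R(y)$. Then some assignment of size at most $rb$ is accepted by $C$ and rejected by $R(y)$ for at least $b^j$ scopes $y\in E$.*

*Proof.* For each $y\in E$, choose a solution $w_y$ of $C$ with $w_y(y)\notin R$. Let $M$ be given by the product Ramsey theorem for $d^{3r}$ colors and sets of size $2b+3$. For large $n$, Lemma 1 gives $V_1\times\dots\times V_r\subseteq E$ with $|V_i|=M$. The sets $V_i$ are disjoint because scopes have no repeated variable. Order each of them.

Given triples $\{p_i<y_i<q_i\}\subseteq V_i$ for $i\in[r]$, color this choice with the frame
$$\big(w_y(p),\,w_y(y),\,w_y(q)\big).$$
We obtain sets $U_i\subseteq V_i$ of size $2b+3$ on which the color is a single frame $F=(\ell,t,h)$. Note that $t\notin R$.

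Number the elements of each $U_i$ from $0$ to $2b+2$ in order, and let $y\in\{1,\dots,2b+1\}^r$. Every element of $U_i$ other than $y_i$ lies in a triple with middle element $y_i$, and such triples exist in all the other rows too. Hence, on $U_i$, the solution $w_y$ equals $\ell_i$ before $y_i$, $t_i$ at $y_i$, and $h_i$ after $y_i$.

Identify element $2p$ of $U_i$ with the grid variable $(i,p)$, for $p\in[b]$. Every $a_z$ on this grid is the restriction of some $w_y$: take $y_i=2z_i$ if $z_i\in[b]$, and $y_i=1+2\,|\{p\in[b]:p<z_i\}|$ otherwise. So every constraint of $C$ whose variables lie in the grid belongs to $N_F(b)$.

By Definition 2, there is a safe pair $(u,J)$ with $u\notin R$ and $|J|\ge j$. By Lemma 3(a), $N_F(b)$ accepts $u^{J,b}$, and hence so does $C$. This assignment has size at most $rb$, and it takes the value $u$ on $b^{|J|}$ scopes of $U_1\times\dots\times U_r\subseteq E$. □

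**Theorem 1.** *Let $\Gamma$ be a finite language over a finite domain, with arity $r$ and exponent $j$. There are constants $c_1,c_2>0$, depending only on $\Gamma$, with the following properties.*

*(a) For every $n\ge r$ and every learner, there is a target on which the sizes $\sigma_1,\sigma_2,\dots$ of the queries satisfy $\sum_i\sigma_i^{\,j}\ge c_1n^r$. In particular, $Q(n,s)\ge c_1n^r/s^j$ for all $n,s\ge r$.*

*(b) For every $s\ge r$ there is an $n_0$ such that $Q(n,s)\le c_2n^r/s^j$ for all $n\ge n_0$.*

*Proof. Lower bound.* Let $m=\lfloor n/r\rfloor$ and arrange $rm$ of the variables in a grid. The others play no role. Given an $r$-ary $R$ and $z\in[m]^r$, write $c_z=R((1,z_1),\dots,(r,z_r))$.

If $k=r$, we use the known non-redundancy argument [Bessiere *et al.*, 2020; Carbonnel, 2022]. Take $R,t,h$ from Definition 1 and the frame $(h,t,h)$. Then $a_z$ violates $c_z$ and no other $c_{z'}$. So the $2^{m^r}$ subsets of these constraints have distinct solution sets, and one of them requires $m^r$ queries.

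If $k<r$, take $R$ and $F$ with $j(R,F)=j$, and run the learner on the target $N=N_F(m)$. For each $z\in[m]^r$, the solution $a_z$ of $N$ violates $c_z$. The learner must therefore distinguish $N$ from $N\cup\{c_z\}$. So one of its queries is accepted by $N$ and rejected by $c_z$.

Consider a query $e$ of size $\sigma$ accepted by $N$, and a tuple $u\notin R$. Let $b_i$ be the number of variables of row $i$ to which $e$ gives the value $u_i$. Then $e$ takes the value $u$ on the scopes of exactly $\prod_i b_i$ of the $c_z$. If this product is non-zero, Lemma 3(b) shows that $(u,\{i:b_i\ge r\})$ is safe. So at most $j$ of the $b_i$ reach $r$, and $\prod_ib_i\le r^r\sigma^j$. Summing over $u$, at most $(dr)^r\sigma^j$ of the $c_z$ reject $e$. Hence $\sum_i\sigma_i^{\,j}\ge m^r/(dr)^r$.

*Upper bound.* If $k=r$, then SHORTACQ($r$) asks $O(n^r)$ queries by Lemma 2.

If $k<r$, run SHORTACQ($s$). Let $b=\lfloor s/r\rfloor\ge s/(2r)$ and $\delta=s^{-r}$, and let $n$ be large enough for Lemma 4. While some $r$-ary relation has at least $\delta n^r$ constraints in $B$, that lemma shows that each positive round removes at least $b^j$ constraints. There are at most $|\Gamma|n^r/b^j$ such rounds. Afterwards $|B|\le|\Gamma|(\delta n^r+n^{r-1})$, and this bounds the remaining positive rounds. By Lemma 2, the total number of queries is at most

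$$|\Gamma|\big((2r)^r+1\big)\frac{n^r}{s^j}+O\big(n^{r-2^{-r}}\log 2s\big).$$

The last term is at most $n^r/s^j$ for large $n$. □

When $k<r$, the lower bound counts only positive answers. The dominant cost is thus the check that no constraint is missing, in line with what Arcangioli *et al.* [2016] observed for MULTIACQ.

**Corollary 1.** *For every finite language, $W(n)=\Theta(n^r)$ if $j\le1$, and $W(n)=o(n^r)$ if $j\ge2$. More generally, if a query of size $\sigma$ costs $\sigma^\alpha$ for a fixed $\alpha\ge0$, the optimal worst-case total cost is of order $n^r$ when $\alpha\ge j$, and is $o(n^r)$ when $\alpha<j$.*

*Proof.* SHORTACQ($r$) asks $O(n^r)$ queries of size at most $r$. For $\alpha\ge j$, Theorem 1(a) matches this. For $\alpha<j$, Theorem 1(b) shows that the limit superior of the optimal cost divided by $n^r$ is at most $c_2s^{\alpha-j}$. This holds for every $s\ge r$, so it is zero. □

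## 4 Trade-offs

We now consider the waiting time, and then values of $s$ that are too large for Theorem 1(b).

### 4.1 Waiting time

Lines 3 and 9 are expensive on a large network. It is enough to run them on sets of variables of bounded size.

**Theorem 2.** *For fixed $\Gamma$ and $s\ge r$, and $n$ large enough, some learner asks $O(n^r/s^j)$ queries of size at most $s$ and performs a number of operations independent of $n$ between two queries. Operations on variable indices are counted at unit cost.*

*Proof.* Take $n_0$ from Theorem 1(b), and let $n\ge rn_0$. Split $X$ into $\lfloor n/n_0\rfloor$ blocks of size between $n_0$ and $2n_0$. For each union $Z$ of $r$ blocks, run the learner of Theorem 1(b) on $Z$. It returns a network equivalent to the part of $C_T$ inside $Z$. Every scope lies in some $Z$, so the union of the outputs is equivalent to $C_T$.

The number of queries is at most $(n/n_0)^r\,c_2(2rn_0)^r/s^j=O(n^r/s^j)$. Each run involves at most $2rn_0$ variables and asks at least one query. □

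### 4.2 Queries of polynomial size

Let $\rho=2^r$. The following lemma is weaker than Lemma 4, but needs no threshold.

**Lemma 5.** *Let $C$ be a network, let $R\in\Gamma$ be $r$-ary, and let $E$ be a set of $\delta n^r>0$ scopes $y$ such that $C$ does not imply $R(y)$. Let $1\le g\le r-k$. There are a solution $w$ of $C$ and at least $\delta^\rho n^g/\rho$ scopes $y\in E$ with $w(y)\notin R$, all of which agree outside a fixed set of $g$ coordinates.*

*Proof.* Choose $w_y$ as in Lemma 4, and draw $y,y'\in X^r$ independently and uniformly. By Lemma 1, with probability at least $\delta^\rho$, all the tuples $\mathrm{mix}_K(y,y')$ lie in $E$. In that case, (1) applied to $t=w_y(y)$ and $h=w_y(y')$ gives a set $K$ of size at most $k$ such that $w_y$ violates $R(\mathrm{mix}_K(y,y'))$.

Some fixed $K$ thus works with probability at least $\delta^\rho/\rho$. Choose $g$ coordinates outside $K$. By averaging, we can fix $y$ and the other coordinates of $y'$ without lowering this probability. Take $w=w_y$. □

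**Theorem 3.** *Let $\Gamma$ be any finite language, $s\ge r$ and $n\ge(2s)^{(r+2)\rho}$. The number of queries asked by SHORTACQ($s$) is*

*(a) $O(Q(n,s)\log 2s)$;*

*(b) $O(n^r/s)$ if $k\le r-1$;*

*(c) $O(n^r/s^{1+1/(\rho+1)})$ if $k\le r-2$.*

*In particular, $Q(n,s)=\Theta(n^r/s^j)$ in this range when $j\le1$. If $k\le r-2$, then $W(n)=O(n^{r-\varepsilon})$ for some $\varepsilon>0$ depending only on $r$.*

*Proof.* Write $Q=Q(n,s)$. If $k=r$, there are $O(n^r)=O(Q)$ rounds, which gives (a). Assume $k<r$. By Lemma 2, the negative rounds cost $O(n^{r-1/\rho}\log 2s)=O(n^r/s^{r+1})$ queries. Since $Q\ge c_1n^r/s^r$, this is within all three bounds. It remains to count the positive rounds.

(a) At any point, consider the run of an optimal learner on the target $C_L$. For each $c\in B$, it must distinguish $C_L$ from $C_L\cup\{c\}$. So one of its at most $Q$ queries is accepted by $C_L$ and rejected by at least $|B|/Q$ constraints of $B$. Each positive round of SHORTACQ therefore multiplies $|B|$ by at most $1-1/Q$. Initially $|B|=O(s^rQ)$. After $O(Q\log 2s)$ positive rounds we have $|B|\le Q$, and at most $Q$ more follow.

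(b) Let $\delta n^r$ be the largest number of constraints in $B$ that share an $r$-ary relation. While $\delta\ge s^{-2}$, Lemma 5 with $g=1$ gives at least $s^{-2\rho}n/\rho\ge s$ scopes. Restrict $w$ to their $r-1$ common variables and to the remaining variable of $s-r+1$ of them. This query is rejected by at least $s-r+1\ge s/r$ constraints of $B$. Once $\delta<s^{-2}$, we have $|B|=O(n^r/s^2)$. So for any $\delta_0\le1$, the number of positive rounds that start with $\delta\le\delta_0$ is

$$O(\delta_0n^r/s+n^r/s^2). \tag{3}$$

Take $\delta_0=1$.

(c) Take $\delta_0=s^{-1/(\rho+1)}$ and $b=\lfloor s/r\rfloor$. While $\delta>\delta_0$, apply Lemma 5 with $g=2$. Restrict $w$ to the $r-2$ common variables and to two independent random $b$-subsets of $X$. This query has size at most $s$, and on average at least $\delta_0^\rho b^2/\rho$ constraints of $B$ reject it. So there are $O(n^r/(\delta_0^\rho s^2))$ such positive rounds. Adding (3) gives (c).

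The bound on $W$ follows from $W(n)\le s\,Q(n,s)$, with $s$ as large as the hypothesis allows. □

### 4.3 Queries of any size

If $k=r$, Theorem 1(a) and Lemma 2 already give $Q(n,s)=\Theta(n^r)$ for all $s\ge r$. The next theorem covers the remaining binary languages without an empty relation, as well as linear equations. For unrestricted queries, the bound $O(n\log n)$ in these cases is due to Bessiere *et al.* [2020].

**Theorem 4.** *Suppose $r\ge2$ and no relation of $\Gamma$ is empty. Then $W(n)=\Omega(n^{2-1/r})$. Suppose further that*

*(i) $r=2$ and $k=1$, or*

*(ii) $D$ is a group and each relation is a coset of a subgroup of a power of $D$.*

*Then, for all $r\le s\le n$, $Q(n,s)$ is $\Omega(n+(n/s)^r)$ and $O((n+(n/s)^r)\log n)$. Moreover, $W(n)=O(n^{2-1/r}\log n)$ and $j=r$.*

*Proof. Lower bounds.* Fix an $r$-ary $R\in\Gamma$. An adversary maintains a network $N$ of $R$-constraints on disjoint scopes. Call an $R$-constraint *live* if it shares no variable with $N$ and rejects no query answered *yes*. If $N$ rejects a query, the adversary answers *no*. Otherwise, if at least $n^{r-1}$ live constraints reject it, the adversary adds one of them to $N$ and answers *no*. In the remaining case it answers *yes*.

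If $c$ is live at the end, then $N$ and $N\cup\{c\}$ agree with all the answers and have different solutions. So the learner must eliminate all the $\Omega(n^r)$ initially live constraints. A query of size $\sigma$ contains at most $\sigma^r$ scopes, and adding a constraint to $N$ eliminates at most $r^2n^{r-1}$ live ones. In every case, the query eliminates at most
$$r^2\min(\sigma^r,n^{r-1})\le r^2\sigma\,n^{(r-1)^2/r}$$
live constraints. The total size is therefore $\Omega(n^{2-1/r})$.

For $Q$, the term $(n/s)^r$ comes from Theorem 1(a). The term $n$ comes from the subsets of $\lfloor n/r\rfloor$ constraints on disjoint scopes, which have distinct solution sets.

*Upper bounds.* We prove two facts about SHORTACQ. First, it has $O(n)$ negative rounds. Second, whenever $B\neq\varnothing$, there is a random assignment that is always accepted by $C_L$ and that each $c\in B$ rejects with probability $\Omega(1)$.

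In case (ii), the solutions of a satisfiable network form a coset, and a constraint that is not implied rejects at least half of them. This proves both facts, using a uniformly random solution.

In case (i), a binary relation that contains three corners of a rectangle contains the fourth. It is thus a union of products $A_p\times A'_p$, where the $A_p$ are disjoint and so are the $A'_p$. Call a statement "$x\in A$", with $A\subseteq D$, a *feature* of $x$. The constraint on $(x,x')$ says that $x\in\bigcup_pA_p$ is equivalent to $x\in D$, and that $x\in A_p$ is equivalent to $x'\in A'_p$ for each $p$. A unary constraint is likewise an equivalence of two features. Put two features in the same class if they agree on all solutions of $C_L$. Each negative round merges classes, so there are at most $2^dn$ such rounds.

Now give each class an independent fair bit. Assign $a$ to $x$ if the bits of all the features of $x$ are their truth values at $a$. Leave $x$ unassigned if there is no such $a$. The result is accepted by $C_L$. Each $c\in B$ rejects some solution $w$ of $C_L$, and our assignment agrees with $w$ on the scope of $c$ with probability at least $2^{-2^{d+1}}$. This proves the second fact.

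In both cases, restrict the random assignment to a random set of $s$ variables. Each $c\in B$ still rejects it with probability $\Omega((s/n)^r)$. So each positive round removes that fraction of $B$, and there are $O((n/s)^r\log n)$ positive rounds. This gives the bound on $Q$. Taking $s=\lceil n^{1-1/r}\rceil$ gives the bound on $W$, and comparison with Theorem 1(a) at this $s$ gives $j=r$. □

## 5 Examples

### 5.1 Values of the exponent

When the bias includes all unary and binary constraints, the exponent has a simple form.

**Proposition 1.** *If $\Gamma$ contains every unary and binary relation over $D$ other than the full ones, then $j=r-k$.*

*Proof.* We may assume $k<r$. Take $R,t,h,K$ from Definition 1 with $|K|=k$, and replace $t$ by $\mathrm{mix}_K(t,h)$. Then $t_i\ne h_i$ exactly when $i\in K$. Let $F=(h,t,h)$, and let $(u,J)$ be safe with $u\notin R$.

The unary constraints of $N_F(r)$ give $u_i\in\{t_i,h_i\}$, so $u=t$. For $i\in K$, the network forbids the pair $(t_i,t_i)$ on any two variables of row $i$. Thus $J\cap K=\varnothing$ and $j\le r-k$. The reverse inequality is (2). □

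For $1\le g\le r$, consider the Boolean relation
$$x_1x_2\cdots x_g\oplus x_{g+1}\oplus\dots\oplus x_r=0 .$$
Its OR-dimension is at least $g$, as shown by $K=[g]$, $t=(1,\dots,1)$ and $h=(0,\dots,0)$. It is at most $g$, because a polynomial of degree $g$ over $\mathbb F_2$ sums to zero on any subcube of larger dimension. By Proposition 1 and Theorem 4(ii), every exponent from $0$ to $r$ therefore occurs for each $r\ge3$.

For polynomial relations, the usual dimension argument [Jansen and Pieterse, 2019] gives an upper bound at all sizes.

**Proposition 2.** *If each relation of a Boolean language is the zero set of a polynomial of degree at most $g$ over $\mathbb F_2$, then $Q(n,s)=O(n^rs^{g-r}\log 2s)$ for all $r\le s\le n$.*

*Proof.* As in Theorem 2, split $X$ into blocks of size at most $\lfloor s/r\rfloor$. This gives $O((n/s)^r)$ subproblems on at most $s$ variables. On each, run SHORTACQ with line 3 restricted to complete assignments of the subproblem, which preserves correctness. A negative round enlarges the span of the polynomials of $C_L$. A positive round shrinks the span of those of $C_L\cup B$, since the query is a zero of the remaining polynomials but not of the removed ones. The first span never shrinks, the second never grows, and both have dimension $O(s^g)$. So there are $O(s^g)$ rounds. □

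Thus the language of Example 1 needs $n^3/s$ queries, up to a factor $O(\log s)$, for every $3\le s\le n$. It can be learned with $O(n^2\log n)$ queries, yet every learner makes the user read $\Omega(n^3)$ values on some target. Table 1 collects some other cases.

**Table 1: Exponents and total size of the queries.** $\tilde\Theta$ hides a factor $\log n$.

| Language | $r$ | $k$ | $j$ | $W(n)$ |
|---|---|---|---|---|
| $\{\ne\}$ with $d\ge3$, or $\{\le\}$ | 2 | 2 | 0 | $\Theta(n^2)$ |
| $\{=\}$ | 2 | 1 | 2 | $\tilde\Theta(n^{3/2})$ |
| $x_3=x_1\wedge x_2$ | 3 | 2 | 1 | $\Theta(n^3)$ |
| $x_3=x_1\oplus x_2$ with all unary and binary relations | 3 | 1 | 2 | $O(n^{3-\varepsilon})$ |
| $x_3=x_1\oplus x_2$ | 3 | 1 | 3 | $\tilde\Theta(n^{5/3})$ |

The last two rows show that the relations of highest arity do not determine the exponent on their own.

### 5.2 A threshold is necessary

**Proposition 3.** *Let $\Gamma$ consist of the ternary Boolean relation $P=\{(x_1,x_2,x_3):x_1\le x_2\}$. Then $j=3$, but $Q(n,s)=\Omega(n^3/(s^2\log n))$ for all $n,s\ge3$. Hence Theorem 1(b) requires $n_0=2^{\Omega(s)}$ for this language.*

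*Proof.* Here $k=2$. Take a frame with $t\notin P$. A constraint rejecting $t^{[3],3}$ sees different values on its first two variables, so they lie in different rows. It then also rejects any $a_z$ whose $z$ marks these two variables. So $(t,[3])$ is safe and $j=3$.

Take disjoint sets $V_1,V_2,V_3$ of $m=\lfloor n/3\rfloor$ variables, and let $g=\lceil2\log_2m\rceil+2$. In a uniformly random bipartite graph between $V_1$ and $V_2$, the probability that some $g$ vertices of each side span no edge is at most $m^{2g}2^{-g^2}<1/2$. So some graph $H$ has no such sets and has at least $m^2/2$ non-edges.

Let the target consist of $P(x,x',v)$ for all $xx'\in H$ and $v\in V_3$. If $xx'$ is a non-edge, then $P(x,x',v)$ is not implied: set only $x$ to 1 in $V_1$ and only $x'$ to 0 in $V_2$. Each of these at least $m^3/2$ constraints must reject some positive query. Such a query assigns a variable of $V_3$, so its ones in $V_1$ and its zeros in $V_2$ span no edge. One of these two sets has fewer than $g$ elements, so at most $gs^2$ of the constraints reject the query. Hence $Q(n,s)\ge m^3/(2gs^2)$. □

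## 6 Conclusion

For every finite language with its complete bias, one computable integer governs the benefit of longer queries. Queries of size $s$ divide the worst-case number of queries by $\Theta(s^j)$ when $n$ is large enough in terms of $s$. The total amount read by the user can fall below order $n^r$ exactly when $j\ge2$. When $s$ is a small power of $n$, SHORTACQ remains optimal within a logarithmic factor, but the optimum can exceed $n^r/s^j$. Determining its value for every language in that range remains open.
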